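# Fair Near Neighbor Search: Dividing the Search Cost by the Neighborhood Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fair near neighbor data structure answers a query $q$ with a uniformly random data point within distance $r$, independently of earlier answers. Let $b(q,s)$ be the number of data points within distance $s$ of $q$. Aumüller, Pagh and Silvestri obtained query time $\tilde O(n^\rho+b(q,cr)/b(q,r))$ from locality-sensitive hashing (LSH). We show that the first term can be divided by the neighborhood size too. In Euclidean space, one structure of nearly-linear size has query time

$$n^{\varepsilon}\cdot\frac{n^{(2c^2-1)/c^4}+b(q,cr)}{b(q,r)+1}$$

for all $c>1$ simultaneously. We extend this to a trade-off between space, time and neighborhood size, and to general LSH families. For every $c$ and every space bound, the search exponent vanishes once the neighborhood exceeds a threshold. Lowering that threshold would beat the optimal hashing-based trade-off for approximate near neighbor search. Finally, we replace $b(q,cr)$ by a quantity that depends on all distances from $q$ and can be polynomially smaller.

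## 1 Introduction

When many data points are acceptable answers to a similarity query, the index decides which of them are seen. Hashing-based indexes favor the closest ones. Fair near neighbor search removes this preference by asking for a fresh uniform sample of the neighborhood. For a multiset $S$ of $n$ points, let $B(q,s)$ consist of the points of $S$ within distance $s$ of $q$, and let $b(q,s)=|B(q,s)|$.

**Definition 1** (after [8]). A data structure solves the *$r$-near neighbor independent sampling problem* ($r$-NNIS) if, for every sequence $q_1,\dots,q_n$ of queries, the following holds with probability at least $1-1/n$ over its construction. The answers are independent, and the $i$-th answer is exactly uniform in $B(q_i,r)$, or is $\perp$ if this set is empty.

The main theorem of Aumüller, Pagh and Silvestri [8, Theorem 2] turns an LSH family with approximation $c$ and quality $\rho$ into a solution with space $\tilde O(n^{1+\rho})$ and expected query time

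$$O\left(\left(n^\rho+\frac{b(q,cr)}{b(q,r)+1}\right)\log^5 n\right).\tag{1}$$

In Euclidean space one can take $\rho=1/c^2+o(1)$ [3]. Every sample pays the full search cost $n^\rho$, and the user must choose $c$ in advance to balance the two terms. We improve both terms and remove the choice of $c$.

### 1.1 Results

For $c>1$ and a query $q$, put

$$\alpha=1-1/c^2,\qquad \sigma=1-\alpha^2,\qquad n^\theta=\max\{b(q,r),1\}.$$

Write $x_+=\max\{x,0\}$ and $\Phi(a,z)=\big((\sqrt{a_+}-\sqrt z)_+\big)^2$. Fix constants $u\ge0$ and $\varepsilon>0$. All our structures use space $n^{1+u+\varepsilon}$. We omit the dimension in this overview.

- Section 4 solves Euclidean $r$-NNIS in expected time
$$n^\varepsilon\left(n^{\tau}+\frac{b(q,cr)}{b(q,r)+1}\right),\qquad \tau=\Phi(\sigma-\theta,\ \alpha^2u).\tag{2}$$
For $u=0$ this is the bound in the abstract. The structure does not depend on $c$, which gives, for Euclidean space, the parameterless solution asked for in the conclusion of [8]. Section 4.2 treats general LSH families.

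- Section 5 obtains time $n^\varepsilon K(q)/(b(q,r)+1)$, where $K(q)$ is defined by an integral over the sorted distances from $q$. For every $c$ we have $K(q)\le\max\{1,\,b(q,cr),\,n^{1-\alpha^2(1+u)}\}$, and $K(q)$ can be polynomially smaller than the best of these bounds.

- Section 6 studies tightness. The exponent $\tau$ vanishes for $\theta\ge1-\alpha^2(1+u)$. Relative to the optimal hashing-based trade-off [4], this threshold is tight for all $c$ and $u$. The nearly-linear space exponent is tight for all $\theta$ when $c<\sqrt2$. For $c\geq3$ and $u\ge1/(2c^2-1)$, a small addition to the structure is tight for all $\theta$.

There is a simpler way to benefit from a neighborhood of size $b$: split $S$ into $b$ random groups, give each a $1/b$ share of the space, and search one group. Even at the rates of [4], this gives only the exponent $\Phi(\sigma(1-\theta),\alpha^2u)$. In nearly-linear space that is time $(n/b)^\sigma$, against our $n^\sigma/b$. The table shows the search exponents for $c=2$.

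| Method | $u$ | $\theta=0$ | $\theta=1/8$ | $\theta=1/4$ | Zero from $\theta=$ |
|---|---|---|---|---|---|
| Bound (1) | 1/4 | 0.250 | 0.250 | 0.250 | never |
| Random groups | 1/4 | 0.082 | 0.059 | 0.039 | 19/28 |
| **Theorem 1** | 1/4 | 0.082 | 0.034 | 0.003 | 19/64 |
| Random groups | 0 | 0.438 | 0.383 | 0.328 | 1 |
| **Theorem 1** | 0 | 0.438 | 0.313 | 0.188 | 7/16 |

### 1.2 Previous work

**Independent range sampling.** Hu, Qiao and Tao [14] introduced the problem in one dimension, and Tao [19] surveys the area. The high-dimensional case was studied in [8] and by Har-Peled and Mahabadi [13]. Their joint journal version [7] has the bound (1) up to logarithmic factors. Andoni, Haris, Kelman and Onak [2] use the same bound in recent work on adversarial robustness. They avoid its second term only by allowing a larger sampling radius.

**Near neighbor search and reporting.** Andoni, Laarhoven, Razenshteyn and Waingarten [4] find one approximate near neighbor in time $n^{\Phi(\sigma,\alpha^2u)+o(1)}$ with space $n^{1+u+o(1)}$. They prove this optimal for list-of-points data structures. Sections 2 and 3 adapt their method, which combines data-dependent clustering [5] with Gaussian filters (see also [11]). We give full proofs because we need additional properties of the search tree. Ahle, Aumüller and Pagh [1] give parameter-free range reporting, and Kalavas and Psarros [17] use partition trees for high-dimensional range counting.

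**Sampling techniques.** Descending a tree by approximate counts and correcting by rejection goes back to Jerrum, Valiant and Vazirani [16]. Estimating counts by searching subsamples appears in [6, 10]. We take random segments from [8], and the correction for repeated occurrences from [8, 13]. Our contribution is to steer a descent through a geometric partition so that all the counting structures together fit in the space bound.

### 1.3 Discussion of assumptions

Our structures are static. We use a real RAM with rounding, Gaussian sampling and biased coins. Expected times are over both construction and query. The constants depending on $\varepsilon$ are large. The factor $n^\varepsilon$ also multiplies the second term of (2), so (1) remains better by up to this factor when its second term dominates. The tightness statements are reductions, not unconditional lower bounds.

## 2 Preliminaries

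### 2.1 Notation

Let $S\subseteq\mathbb R^d$ and scale so that $r=1$. In the proofs, a vector counts as one word and a vector operation as one step.

Fix a small $\delta\le1/10$, and put $\zeta=\delta^2$ and $\eta=\delta^{10}$. Choose an integer $F$ so large that, with $\ell=\sqrt{2\ln F}$,

$$F^\zeta\ge\max\{64e^{3\ell+5},\ 2/\delta^3\}.$$

Put $\mu=\min\{\eta^2/2,\ 1/(F(\ell+3)^2)\}$. These are all constants, and $n$ is assumed large.

We write $A\lesssim A'$ for $A=O(n^{C\delta}A')$, where $C$ depends only on $u$. No hidden constant depends on $c$, $d$, $q$ or $S$. The theorems follow by choosing $\delta$ small in terms of $\varepsilon$ and $u$. *High probability* means $1-n^{-C'}$ for a constant $C'$ as large as we wish.

To handle other metrics later, we sample from any set $N$ with

$$B(q,1-\eta)\subseteq N\subseteq B(q,1)$$

for which membership can be tested in one step. We write $b=|N|$ and $n^\theta=\max\{b,1\}$. Unless stated otherwise, $c\ge1+\delta$ is arbitrary and is used only in the analysis. Let $\psi=\arccos\alpha$.

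The function $\Phi(a,z)$ is nondecreasing in $a$ and nonincreasing in $z$. For $t\ge0$,

$$\Phi(a+t,z+t)\le\Phi(a,z),\qquad \Phi(a+t,z)\le\Phi(a,z)+t.\tag{3}$$

The first inequality follows from concavity of the square root, and the second from $\partial\Phi/\partial a\le1$.

### 2.2 Spread sets

The *shell* $(o,\Delta)$ consists of the points $x$ with $(1-\eta)\Delta<\|x-o\|\le\Delta$. Write $\hat x=(x-o)/\|x-o\|$, choosing any unit vector if $x=o$. A set $X$ in a shell is *spread* if $\sum_{x\in X}\langle\hat x,e\rangle^2\le\mu|X|$ for every unit vector $e$.

**Lemma 1.** In $O(d|P|)$ steps, a set $P\subseteq S$ in the shell $(o,\Delta)$ can be partitioned into a possibly empty spread set and $O(\log n)$ *clusters*, each contained in a ball of radius $\Delta\sqrt{1-\mu^2/16}$.

*Proof.* Start with $X=P$ and compute $\Sigma=|X|^{-1}\sum_{x\in X}\hat x\hat x^{\mathsf T}$. If $\hat y^{\mathsf T}\Sigma\hat y\le\mu^2$ for all $y\in X$, averaging gives $\operatorname{tr}\Sigma^2\le\mu^2$, so $X$ is spread.

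Otherwise take a violating $y$. At least $\frac34\mu^2|X|$ points have $|\langle\hat x,\hat y\rangle|\ge\mu/2$. So for one of $e=\pm\hat y$, at least $\mu^2|X|/4$ points have $\langle\hat x,e\rangle\ge\mu/2$. Each of them satisfies $\langle x-o,e\rangle\ge\mu\Delta/4$, and hence

$$\|x-o-(\mu\Delta/4)e\|^2\le\Delta^2(1-\mu^2/16).$$

Remove these points as a cluster and repeat. The size of $X$ decreases geometrically. ∎

### 2.3 Locality-sensitive filters

Let $X$ be a nonempty spread set, which forces $d\geq2$. Let $\phi,\chi\ge0$ with $\phi+\chi\le\pi/2$, and draw independent standard Gaussian vectors $g_1,\dots,g_F$.

A point $x\in X$ *passes* filter $i$ if $\langle g_i,\hat x\rangle\ge\ell\cos\phi$. It is placed in the bucket $X_i$ for the first $U=\lceil F^{\sin^2\phi}\rceil$ filters that it passes. Buckets with more than $F^{\zeta-\cos^2\phi}|X|$ points are discarded.

The query passes filter $i$ if $\langle g_i,\hat q\rangle\ge\ell\cos\chi$. It *selects* the first $V=\lceil F^{\sin^2\chi}\rceil$ filters that it passes.

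**Lemma 2.** Let $x\in X$, and let $\omega$ be the angle between $\hat x$ and $\hat q$.

(a) If $\omega\le\phi+\chi$, then $x$ lies in a selected, undiscarded bucket with probability at least $F^{-\zeta}$.

(b) If $\cos^2\phi\ge\delta$ and $\omega\ge\phi+\chi-\delta^3$, the expected number of selected buckets containing $x$ is at most $F^{2\zeta}$.

*Proof.* Let $g_i'$ be the projection of $g_i$ on a plane containing $\hat x$ and $\hat q$. Recall that $\Pr[\|g_i'\|\ge t]=e^{-t^2/2}$.

(a) Choose a unit vector $e$ in the plane within angle $\phi$ of $\hat x$ and within angle $\chi$ of $\hat q$. Let $z=\ell e+\hat x+\hat q$. Since $\langle\hat x,\hat q\rangle\ge0$ and $\cos\phi+\cos\chi\ge1$,

$$\langle z,\hat x\rangle\ge\ell\cos\phi+1,\qquad\langle z,\hat q\rangle\ge\ell\cos\chi+1,\qquad\ell+1\le\|z\|\le\ell+2.$$

If $\|g_i'-z\|\le1$, both $x$ and $q$ pass filter $i$. This event has probability between $\frac12e^{-(\ell+3)^2/2}$ and $1/F$.

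Condition on such a $g_i'$. As $X$ is spread, at most $\mu(\ell+3)^2|X|\le|X|/F$ points $y$ have $|\langle g_i',\hat y\rangle|>1$. Every other point passes with probability at most

$$e^{-(\ell\cos\phi-1)_+^2/2}\le e^\ell F^{-\cos^2\phi}.$$

By Markov's inequality, with probability at least $1/2$ at most $4e^\ell F^{-\cos^2\phi}|X|$ points pass, and then $X_i$ is not discarded. Let $A_i$ be the event that this bound holds and $\|g_i'-z\|\le1$. It depends only on $g_i$, and $\Pr[A_i]\ge e^{-3\ell-5}/(4F)$.

Fix $i\le\lceil F/8\rceil$. By Markov's inequality, each of the following has probability at most $1/8$:

- some earlier $A_j$ occurs;
- $x$ passes at least $U$ earlier filters;
- $q$ passes at least $V$ earlier filters.

These events are independent of $g_i$. If $A_i$ occurs and none of them does, bucket $i$ is as required. These outcomes are disjoint for different $i$, so their total probability is at least

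$$\frac F8\cdot\frac58\cdot\frac{e^{-3\ell-5}}{4F}\ge F^{-\zeta}.$$

(b) Suppose both points pass filter $i$ and $\|g_i'\|\le(1-\zeta)\ell$. The angle between $g_i'$ and $\hat q$ is at most $\chi$. The angle between $g_i'$ and $\hat x$ has cosine greater than $(1+\zeta)\cos\phi\ge\cos\phi+\delta^3$, so it is less than $\phi-\delta^3$. This contradicts the assumption on $\omega$. Thus both pass with probability at most $F^{-(1-\zeta)^2}\le F^{2\zeta-1}$. Sum over $i$. ∎

## 3 Filter trees

We alternate the two operations above. Clustering makes a set spread, and filtering then makes it smaller.

**Construction.** The input is a set $P\subseteq S$ of $m$ points and an angle $\phi$ such that $\cos^2\phi\ge\delta$ and $M:=m^{1/\cos^2\phi}\le n^{1+u}$. Every node $v$ stores a nonempty set $P_v$, and the root stores $P$.

To *slice* a set contained in a ball with center $o$ and radius $R$, split it among the shells $(o,\Delta)$ for $\Delta=R,(1-\eta)R,\dots$, as long as $\Delta>\eta$. These pieces become *shell nodes*. The remaining points are within $\eta$ of $o$ and form a leaf, called a *core*.

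- At the root, let $\lambda=\lceil4\log_2n\rceil$. Group the points by $\lambda$ independent hash values $\lfloor(\langle g,x\rangle+\beta)/(4\lambda)\rfloor$, where $g$ is Gaussian and $\beta$ is uniform in $[0,4\lambda)$, as in [12]. Slice each group that lies within distance $8\lambda$ of its first point, and drop the other groups. The pieces are the children of the root.
- At a shell node, apply Lemma 1 and slice every cluster. The pieces are its *cluster children*. The spread set becomes one more child, a *filter node* with the same shell.
- At a filter node, draw fresh filters with angle $\phi$. The undiscarded buckets become shell nodes with the same shell.

The *level* of a node is the number of filter nodes strictly above it. Let $G=\Theta(\log^2n)$ be at least $F$ and at least twice the number of pieces produced by any one group or shell node.

**Query.** The query *visits* the root, the pieces of its own hash group, and all children of every visited shell node. A visited core is *final* if $\|q-o\|\le1+\eta$.

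At a visited filter node $v$ with shell $(o,\Delta)$, compute

$$D=\|q-o\|,\qquad H=\Delta^2+D^2,\qquad Z=(1-3\eta)H-1.$$

There are three cases.

1. If $H<1+\delta$, the node is *final* and no child is visited.
2. Otherwise, if $Z>2\Delta D$, no child is visited.
3. Otherwise put $\psi_v=\arccos(Z/(2\Delta D))$ and $\chi=(\psi_v-\phi)_+$, and visit the selected children.

A point is *caught* if it lies in a final node.

We give weight $1/2$ to an edge entering a filter node, weight $1/V$ to a followed edge leaving one, and weight $1/G$ to every other followed edge. Each weight is at least $1/G$, and the weights leaving a node sum to at most 1. Let $\nu(v)$ be the product of the weights on the path to $v$.

For the analysis, call $v$ *dense* if at least half of $P_v$ lies in $B(q,c)$. Call $v$ *upper* if it is visited and has no dense proper ancestor.

**Lemma 3.** Final nodes are dense. In case 2, $P_v\cap N=\emptyset$. In case 3, $\psi_v<\pi/2$, and for $x\in P_v$ the angle $\omega_x$ between $\hat x$ and $\hat q$ satisfies

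$$\omega_x\le\psi_v\ \text{ if }x\in N,\qquad\omega_x\ge\psi_v-\delta^3\ \text{ if }x\notin N.$$

If moreover $v$ is not dense, then $\psi_v\le\psi+\delta^3$.

*Proof.* A final core lies in $B(q,1+2\eta)$, so it is dense. At a filter node, the law of cosines and $2\Delta D\le H$ give

$$\big|\,\|x-q\|^2-(H-2\Delta D\cos\omega_x)\,\big|\le3\eta H.\tag{4}$$

Since $P_v$ is spread, at least half of its points have $|\cos\omega_x|\le\sqrt{2\mu}\le\eta$. They satisfy $\|x-q\|^2\le(1+4\eta)H$. So $v$ is dense whenever $(1+4\eta)H\le c^2$, which covers case 1.

In the other cases $Z\ge\delta H/4$. By (4), every $x\in N$ satisfies $2\Delta D\cos\omega_x\ge Z$. This is impossible in case 2, and gives $\omega_x\le\psi_v$ in case 3.

If $x\notin N$, then $\|x-q\|^2>1-2\eta$, and (4) gives $2\Delta D\cos\omega_x\le Z+8\eta H$. In case 3 we have $2\Delta D\ge\delta H/4$, so

$$\cos\omega_x\le\cos\psi_v+32\eta/\delta.$$

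If $v$ is not dense, then $1/H<(1+4\eta)/c^2$, so $\cos\psi_v\ge Z/H\ge\alpha-7\eta$.

Finally, angles in $[0,\pi]$ that differ by at least $\delta^3$ have cosines differing by at least $2\delta^6/\pi^2>32\eta/\delta$. Both remaining claims follow. ∎

**Lemma 4.** Let $\kappa=\sin^2((\psi-\phi)_+)/\cos^2\phi$.

(a) The height is at most a number $h=O(\log n)$ with $7^h\lesssim1$. The tree takes space $\lesssim M$ and is built in $\lesssim dM$ steps. If $\phi=0$, siblings are disjoint.

(b) Each point of $N\cap P$ is caught with probability $\gtrsim1$.

(c) Every upper node has $\nu(v)\gtrsim(|P_v|/m)^\kappa$, and there are $\lesssim m^\kappa$ upper nodes.

(d) Each point of $P\setminus N$ lies in $\lesssim1$ visited nodes in expectation.

*Proof.* The bound on bucket sizes shows that a node $v$ of level $f$ satisfies

$$F^{(\cos^2\phi-\zeta)f}\le m/|P_v|.\tag{5}$$

As $\zeta\le\delta\cos^2\phi$, every level is at most $f_0=(1+2\delta)\log_FM$. Note that $64^{f_0}\le F^{\zeta f_0}\lesssim1$.

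Shell radii lie between $\eta$ and $O(\log n)$, never increase along a path, and shrink by a constant factor at each cluster child. A path therefore has $O(\log\log n)$ cluster children, and $G^{O(\log\log n)}\lesssim1$.

(a) We can take $h=2f_0+O(\log\log n)$. At each depth, a point lies in at most $U^{f_0}\lesssim M^{\sin^2\phi}=M/m$ nodes. This bounds the space, and Lemma 1 bounds the time. If $\phi=0$, then $U=1$.

(b) The root hash separates a given $x\in N$ from $q$ with probability at most $\lambda/(4\lambda)=1/4$. Two points more than $8\lambda$ apart share a group with probability at most $2^{-\lambda}\le n^{-4}$. Thus $x$ lies in a visited child of the root with probability at least $1/2$.

No point is lost at a shell node, and a visited core containing $x$ is final. At a visited filter node that is not final, Lemmas 3 and 2(a) put $x$ in a visited child with conditional probability at least $F^{-\zeta}$. So $x$ is caught with probability at least $\frac12F^{-\zeta(f_0+1)}$.

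(c) By Lemma 3, each filter node above an upper node has $V\le F^{\kappa\cos^2\phi+2\zeta}$. By (5) and $\kappa\le1$, the product of these values is at most $F^{3\zeta f_0}(m/|P_v|)^\kappa$. The other edge weights have product $\gtrsim1$. The count follows because $\nu$ sums to at most 1 at each depth.

(d) Only filter nodes duplicate points. If $\chi=0$, at most one child is visited. Otherwise Lemmas 3 and 2(b) apply. Hence at each depth the expected number of visited nodes containing the point is at most $F^{2\zeta f_0}$. ∎

### 3.1 Reporting a few near neighbors

**Lemma 5.** Let $P\subseteq S$ have $m\ge1$ points, and let $m\le M\le n^{1+u}$. There is a structure of size $\lesssim M$, built in $\lesssim dM$ steps, that reports $N\cap P$ with high probability. Its query time is always $\lesssim m$, and its expected query time is

$$\lesssim(1+|N\cap P|)\,n^{\Phi(\sigma\log_nm,\ \alpha^2\log_n(M/m))}+|P\cap B(q,c)|.$$

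*Proof.* If $m\le M^\delta$, scan $P$. Otherwise build filter trees with $\cos^2\phi=\ln m/\ln M$. By Lemma 4(b), $\lesssim1$ independent trees catch all of $N\cap P$ with high probability. Expanding $\sin(\psi-\phi)$ shows that $m^\kappa$ is the power of $n$ in the statement.

Explore each tree recursively and scan its final nodes. Whenever the exploration below a node $v$ has used $|P_v|$ steps, abandon it and scan $P_v$ instead. This loses no caught point, limits the cost of $v$ to $\lesssim|P_v|$, and at most doubles the cost at each depth.

Since $2^h\lesssim1$ and final nodes are dense, the cost of a tree is $\lesssim$ the number of upper nodes plus the total size of the dense upper nodes. That size is at most twice the number of occurrences of points of $B(q,c)$ in upper nodes. A point of $N$ occurs $\lesssim m^\kappa$ times by Lemma 4(c). Any other point occurs $\lesssim1$ times in expectation by Lemma 4(d). ∎

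## 4 $r$-near neighbor independent sampling

We first explain the idea. A filter tree with $\phi=0$ cuts $S$ into parts of size $n/A$, of which only about $A^\sigma$ matter to a query. We can therefore take $A=b^{1/\sigma}$ and still have one near neighbor per relevant part on average. Random groups allow only $A=b$. Searching one part in nearly-linear space then costs $(n/A)^\sigma=n^\sigma/b$.

The difficulty is that the near neighbors may be distributed very unevenly among the parts. We therefore descend the tree with a *quota*, an upper bound on the number of near neighbors in the current node. A few near neighbors from a subsample tell us how to divide the quota among the children. A large quota needs only a sparse subsample, which can be searched quickly within the node's own share of the space. A small quota occurs only at small nodes or below dense ones.

**Construction.** Build $L\lesssim1$ independent filter trees on $S$ with $\phi=0$, called *main trees*. Choose $L$ so that every point of $N$ is caught in some main tree with high probability. Record each point's path in each tree. We can then compute, in $\lesssim1$ steps, the number $\deg(x)$ of main trees that catch $x$.

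Give each point an independent uniform *label* in $[0,1)$, and sort every $P_v$ by label. For powers of two $k\le n^2$ and $0\le i<k$, let $S_{k,i}$ contain the points with labels in $[i/k,(i+1)/k)$. Put $S_k=S_{k,0}$, and let $\Lambda$ be a sufficiently large multiple of $\log n$.

We use a subroutine $\mathrm{Report}(v,k)$ that returns $N_{\mathcal T}\cap P_v\cap S_k$ for a visited node $v$ of a main tree $\mathcal T$. In Section 4.1, $N_{\mathcal T}=N$. In Section 5, $N_{\mathcal T}$ consists of the points of $N$ caught in $\mathcal T$.

**Query.** First estimate $b$. For decreasing $k$, compute $W=N\cap S_k$ by calling Report at all roots, until $|W|\ge2\Lambda$ or $k=1$. If $k=1$, return a uniform point of $W$, or $\perp$ if there is none.

Otherwise set $w_0=3k|W|$ and repeat the following *trial* until it returns a point. Start at the root of a uniformly random main tree with quota $w_0$. At a node $v$ of depth $j$ with quota $w$:

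1. Let $k$ be the largest power of two not exceeding $\max\{1,w/(G\Lambda)\}$.
2. If $v$ is not final, compute $W=\mathrm{Report}(v,k)$. Give each visited child $v'$ the quota
$$w'=2k|W\cap P_{v'}|+w\,\nu(v')/\nu(v).$$
Move to $v'$ with probability $w'/(7w)$. With the remaining probability the trial fails.
3. If $v$ is final, choose $i\in\{0,\dots,k-1\}$ uniformly. Scan $P_v\cap S_{k,i}$ to find $W=N\cap P_v\cap S_{k,i}$. Return $x\in W$ with probability $7^{j-h}k/(3w\deg(x))$. With the remaining probability the trial fails.

If a step is not well defined, or if $n$ trials fail, answer by scanning $S$.

By Chernoff bounds, the following holds with high probability for all $k$ and $i$, and for every set $Y$ of the form $N$, $P_v$ or $N_{\mathcal T}\cap P_v$:

$$|Y\cap S_{k,i}|\le2|Y|/k+\Lambda,\qquad|Y|/k\le2|Y\cap S_{k,i}|+\Lambda.\tag{6}$$

Indeed, there are polynomially many such sets, and they do not depend on the labels.

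We call $\mathrm{Report}(v,k)$ *admissible* if $k\gtrsim\nu(v)n^\theta$ and its correct output has size $\lesssim1$.

**Lemma 6.** Suppose Report always takes polynomial time, and with high probability all its outputs for $q$ are correct. Let $E\subseteq S$ be a set of size at most $R$ that is independent of the labels and contains $P_v$ for every final node $v$. Let $Q\geq1$. Suppose that, given the main trees, $E$, and labels satisfying (6), each admissible call has expected cost

$$\lesssim Q+|E\cap P_v\cap S_k|.$$

Then the structure solves $r$-NNIS with expected query time $\lesssim Q+R/(b+1)$.

*Proof.* With high probability over the construction, (6) holds, every point of $N$ is caught, and Report is correct. The query time is always polynomial, so the complementary event adds $O(1)$ to its expectation. Assume that the three properties hold.

*The estimate.* If the search continues past $2k$, then (6) gives $b/(2k)\le5\Lambda$. So every $k$ that is tried satisfies $k\ge b/(10\Lambda)$ and returns at most $21\Lambda$ points. These calls are admissible. If the search stops at $k>1$, then (6) and $|W|\ge2\Lambda$ give $b\le w_0\le12b$.

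*The quotas.* We show by induction that $w\ge|N_{\mathcal T}\cap P_v|$. If $k>1$, then $k\Lambda\le w/G$, so (6) gives

$$|N_{\mathcal T}\cap P_{v'}|\le2k|W\cap P_{v'}|+w/G\le w'.$$

For $k=1$ the claim is immediate.

In the same way, $k|W|\le3w$ in steps 2 and 3. Here we use that $N$ and $N_{\mathcal T}$ agree on final nodes. Thus the children's quotas sum to at most $7w$, and all prescribed probabilities are valid. Quotas are at most $12\cdot7^hn\le n^2$, so $k$ stays in range. Also $k>w/(2G\Lambda)$ and $w\ge\nu(v)b$, so all calls are admissible.

*Uniformity.* The transition probabilities telescope. A trial reaches a node of depth $j$ and quota $w$ with probability $7^{-j}w/(Lw_0)$. A point $x\in N$ lies in exactly $\deg(x)$ final nodes, so a trial returns it with probability

$$\frac1{3\cdot7^hLw_0}.$$

This does not depend on $x$, so the answer is exactly uniform. Queries use fresh coins and leave the structure unchanged, so their answers are independent given the construction. A union bound over $n$ queries gives Definition 1.

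*Time.* The expected number of trials is at most $3\cdot7^hLw_0/b\lesssim1$. By Markov's inequality, the fallback scan also costs $\lesssim1$ in expectation.

The expected number of times that the trials reach a given node is at most $3\cdot7^hw/b\lesssim k/(b+1)$. The same bound covers the estimation calls, for which $k\gtrsim b+1$. With correct answers, the choice of calls does not depend on the internal randomness of Report. Summing over all possible $k$ and averaging over the labels bounds the expected time by

$$\lesssim Q+\frac1{b+1}\Big(\sum_v\sum_kk\,\mathbb E|E\cap P_v\cap S_k|+\sum_{v\text{ final}}|P_v|\Big).$$

The last sum accounts for step 3. Now $k\,\mathbb E|E\cap P_v\cap S_k|=|E\cap P_v|$, there are $O(\log n)$ values of $k$, and each point lies in at most $L(h+1)$ nodes. ∎

### 4.1 The trade-off

We implement $\mathrm{Report}(v,k)$ by Lemma 5, applied to $P_v\cap S_k$ with $M=|P_v|n^u$. Thus every subsample receives the space budget of the whole node.

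**Theorem 1.** For all constants $u\ge0$ and $\varepsilon>0$, Euclidean $r$-NNIS can be solved with space $O(dn^{1+u+\varepsilon})$ and construction time $O(d^2n^{1+u+\varepsilon})$. For every query $q$, and simultaneously for all $c>1$, the expected query time is

$$O\left(dn^\varepsilon\left(n^\tau+\frac{b(q,cr)}{b(q,r)+1}\right)\right),\qquad\tau=\Phi(1-\alpha^2-\theta,\ \alpha^2u),$$

where $\alpha=1-1/c^2$ and $n^\theta=\max\{b(q,r),1\}$.

*Proof.* Space and construction time follow from $\sum_v|P_v|\le L(h+1)n$.

Let $c\ge1+\delta$. Let $E$ be the union of $B(q,c)$ and all dense nodes of the main trees. The maximal dense nodes of one tree are disjoint, so $|E|\le(2L+1)b(q,c)$. We verify the hypothesis of Lemma 6 with $Q=n^\tau$.

Consider an admissible call and put $m=|P_v\cap S_k|$. The worst-case bound $\lesssim m$ suffices if $m\le2\Lambda$. It also suffices if $v$ is not upper, since then $P_v\subseteq E$.

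In the remaining case write $|P_v|=n^s$ and $m=n^{s-t}$, where $t\ge0$. By (6), $n^t\ge k/4$. Admissibility and Lemma 4(c), with $\kappa=\sigma$, give

$$t\ge\theta-\sigma(1-s)-O(\delta).\tag{7}$$

Since $1-\sigma=\alpha^2$, this rearranges to $\sigma(s-t)\le\sigma-\theta+\alpha^2t+O(\delta)$. By (3), the exponent in Lemma 5 satisfies

$$\Phi\big(\sigma(s-t),\ \alpha^2(u+t)\big)\le\Phi\big(\sigma-\theta+O(\delta)+\alpha^2t,\ \alpha^2u+\alpha^2t\big)\le\tau+O(\delta).$$

The output has size $\lesssim1$, so Lemma 5 gives the required cost.

It remains to treat $c<1+\delta$. Then $\alpha\le2\delta$, so $\tau\ge1-\theta-O(\delta)$. The bound already proved for $c=2$ is $\lesssim n^{1-\theta}$, which suffices. ∎

The theorem covers Hamming distance with $\alpha=1-1/c$, since that is the squared Euclidean distance on $\{0,1\}^d$.

### 4.2 General LSH families

Consider an LSH family [15] with constants $0<p_2<p_1<1$. Pairs within distance $r$ collide with probability at least $p_1$, and pairs beyond $cr$ with probability at most $p_2$. As in the analysis of [8], we assume that pairs beyond $r$ collide with probability at most $p_1$, and that points and hash functions have unit cost. Let $\rho=\ln p_1/\ln p_2$.

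**Corollary 1.** In this setting, the bounds of Theorem 1 hold for the given $c$, without the factors of $d$, and with $\alpha=(p_1-p_2)/(1-p_2)$. If $u\ge\rho$, the exponent $\tau$ can be replaced by $\min\{\tau,\rho(1-\theta)\}$.

*Proof.* Reduce each hash value to a sign by a pairwise independent function [9]. Let $f(x)$ consist of $d=\Theta(\xi^{-2}\log n)$ independent such signs, divided by $\sqrt{2d}$. By Hoeffding's inequality, with high probability $\|f(x)-f(q)\|^2$ is within $\xi$ of the non-collision probability of $x$ and $q$, for all $x\in S$.

Build the structure on $f(S)$ with squared radius $1-p_1+\xi$. For a small constant $\xi$, the original neighborhood is a valid set $N$ in the sense of Section 2.1. All images within squared distance $1-p_2-2\xi$ of $f(q)$ come from $B(q,cr)$. The first claim follows from Theorem 1 and the uniform continuity of $\tau$ in $\alpha$.

If $u\ge\rho$, also store standard LSH tables for every $P_v\cap S_k$. On a set $P$ of $m$ points, they use space $\tilde O(m^{1+\rho})$. They report $N\cap P$ with high probability in expected time $\lesssim(1+|N\cap P|)m^\rho+|P\cap B(q,cr)|$. Add $B(q,cr)$ to $E$, and run both reporting algorithms in parallel until one finishes. They return the same set, so this introduces no bias. In the remaining case of the proof of Theorem 1, (7) gives $m\lesssim n^{1-\theta}$. ∎

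At the space exponent of [8], the search exponent is therefore below $\rho$ for every $\theta>0$, and it is zero for $\theta\ge1-\alpha^2(1+\rho)$.

## 5 Independent sampling with distance-dependent cost

The term $b(q,cr)$ charges equally for all points between distances $r$ and $cr$, although the farther ones are easier to filter out. We now charge each point according to its distance.

For $1\le t\le n$, let $r(t)$ be the distance from $q$ to its $\lceil t\rceil$-th nearest data point. Put $\alpha(t)=1-r^2/r(t)^2$ if $r(t)>r$, and $\alpha(t)=0$ otherwise. Define $K=K(q)$ as the least real number $K\ge1$ with

$$\int_K^n\frac{dt}{t\,\alpha(t)^2}\le(1+u)\ln n,\tag{8}$$

where $1/0=\infty$. Then $K\ge b(q,r)$. Since $\alpha(t)\ge1-1/c^2$ for $t>b(q,cr)$, we also obtain the upper bound stated in Section 1.1.

For example, let $u=0$. Suppose $q$ has one near neighbor, $\sqrt n$ points at distance $\sqrt2r$, and all other points at distance $r\log n$. Then $K=n^{3/8+o(1)}$, while (2) is $\Omega(\sqrt n)$ for every $c$.

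We keep the sampler and change Report. The new version explores the main tree, skipping a subtree when an auxiliary tree shows that it has no relevant point with a small label. Pruning by stored minima is familiar from priority search trees [18].

**Construction.** For each child $z$ of a main root, put

$$J_z=1+\left\lfloor\frac{\log_F(|P_z|n^u)}{1-4\delta}\right\rfloor.$$

This exceeds the level of every node below $z$. For $v$ equal to $z$ or below it, build $L'\lesssim1$ independent *probe trees*. Each starts with a copy of $v$, at the same level, and continues as in Section 3 with three changes:

- A filter node creates buckets for every angle $\phi$ in a grid consisting of $\pi/2$ and the multiples of $\delta^3$ in $[0,\pi/2]$. There are at most $F^\zeta$ such angles.
- Nodes of level $J_z$ are leaves.
- After construction, each node's point set is deleted and only its smallest label is kept.

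**Query.** A probe tree is visited as in Section 3, except that case 3 uses the smallest grid angle $\phi\ge\psi_v$. Then $\chi=0$, so at most one child of a filter node is visited. An *end node* is a visited node that is final or has level $J_z$.

At a final main node, $\mathrm{Report}(v,k)$ scans $P_v\cap S_k$. At a main root, it recurses on the visited children. At any other node, it first visits the probe trees of $v$. It recurses on the visited children of $v$ if some end node has smallest label below $1/k$, and otherwise returns the empty set.

**Theorem 2.** For all constants $u\ge0$ and $\varepsilon>0$, Euclidean $r$-NNIS can be solved with space $O(dn^{1+u+\varepsilon})$, polynomial construction time, and expected query time

$$O\left(dn^\varepsilon\,\frac{K(q)}{b(q,r)+1}\right).$$

*Proof.* Fix a child $z$ of a main root, a depth $a\geq1$, and an index $i\le L'$. Write $J=J_z$. Form a *hybrid tree* from the subtree of $z$ by replacing every subtree rooted at depth $a$ with its $i$-th probe tree. For each $z$ there are $\lesssim1$ hybrid trees, and together they contain all its probe trees.

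*Space.* A path in a hybrid tree has at most $J$ filter nodes, each with at most $F^{1+\zeta}$ children, and $O(\log\log n)$ cluster children. Weight the edges leaving filter nodes by $F^{-1-\zeta}$ and the other edges as before. The path products sum to at most 1 at each depth. So the tree has

$$\lesssim(2F^{1+\zeta})^J\lesssim|P_z|n^u$$

nodes. Summing over $z$ gives space $\lesssim n^{1+u}$. Using weight 1 for the single followed edge of a filter node shows likewise that a query visits $\lesssim1$ nodes of each probe tree.

*Correctness and cost of Report.* By Lemmas 3 and 2(a), a point of $N\cap P_v$ lies in an end node of a given probe tree of $v$ with probability at least $F^{-\zeta J}\gtrsim1$. Choose $L'$ so that, with high probability, this happens in some probe tree for every such point and every visited $v$. Then Report never skips a caught point of $N\cap S_k$, so it is correct.

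Let $E$ be the union of the point sets of all end nodes, over all probe trees of visited main nodes. It is independent of the labels and contains every final main node. Apart from the root, Report recurses only from nodes that contain a point of $E\cap S_k$. Each point lies in at most $h+1$ nodes of a main tree, and each node has at most $G$ visited children. The cost is therefore $\lesssim1+|E\cap P_v\cap S_k|$.

By Lemma 6, it remains to show $|E|\lesssim K$. The query visits $\lesssim1$ children $z$ of main roots, so it suffices to bound the end nodes of one hybrid tree.

*A recurrence.* In a hybrid tree, visited siblings are disjoint. Let $m_j$ count the points that lie in a visited node of level $j$ or in a final node of smaller level. Then $|P_z|=m_0\ge m_1\ge\dots\ge m_J$, and the end nodes contain at most $m_J$ points.

Fix $c\ge1+\delta$ and consider a visited filter node $v$ that is not dense. By Lemma 3:

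- in the main part, it has at most $F^{\sigma+2\zeta}$ visited children, each of size at most $F^{\zeta-1}|P_v|$;
- in the probe part, it has at most one visited child, which has $\phi\le\psi+2\delta^3$ and hence size at most $F^{2\zeta-\alpha^2}|P_v|$.

The dense visited nodes, which include the final ones, contain at most $2b(q,c)$ points in total. Consequently

$$m_{j+1}\le2b(q,c)+F^{3\zeta-\alpha^2}m_j\qquad\text{for every }c\ge1+\delta.\tag{9}$$

*Solving the recurrence.* Let $K'=Kn^{\delta(1+u)}$. Since $\alpha(t)$ is nondecreasing, (8) implies $\alpha(t)^2>\delta$ for $K'<t\le n$. In particular $r(t)>1+\delta$ there.

Put $t_j=m_j/(4F)$, and suppose that $t_J>K'$. In (9), let $c$ tend to $r(t_j)$ from below, so that $b(q,c)<t_j$. This gives

$$m_{j+1}\le\Big(\frac1{2F}+F^{3\zeta-\alpha(t_j)^2}\Big)m_j\le F^{4\zeta-\alpha(t_j)^2}m_j.$$

As $\zeta=\delta^2$ and $\alpha(t_j)^2>\delta$, for every $j<J$ we get

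$$\int_{t_{j+1}}^{t_j}\frac{dt}{t\,\alpha(t)^2}\ge\frac{\ln(t_j/t_{j+1})}{\alpha(t_j)^2}\ge(1-4\delta)\ln F.$$

These $J$ integrals sum to more than $\ln(|P_z|n^u)$. The integral from $|P_z|$ to $n$ is at least $\ln(n/|P_z|)$. The total exceeds $(1+u)\ln n$, contradicting (8). Hence $m_J\le4FK'\lesssim K$. ∎

## 6 Tightness of the exponents

Call a near neighbor instance *isolated* if data points and queries are unit vectors, $cr=\sqrt2-o(1)$, and every query has $b(q,r)=b(q,cr)=1$. The random instances behind the lower bound of [4] have this form. For $n^{1-\theta}$ points and space $n^{1+u}$, the trade-off of [4] gives time $n^{\tau^*+o(1)}$, where

$$\tau^*=\Phi\big(\sigma(1-\theta),\ \alpha^2(u+\theta)\big).$$

**Proposition 1.** Fix $c>1$ and $0\le\theta<1$. Suppose an $r$-NNIS structure has space $O(n^{1+u})$, and has expected query time $O(n^{\tau'})$ whenever $b(q,r)=b(q,cr)=\Theta(n^\theta)$. Then, with the same space:

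(a) isolated instances with $\Theta(n^{1-\theta})$ points can be solved in expected time $O(n^{\tau'})$;

(b) if $c<\sqrt2$, isolated instances with $\Theta(n)$ points can be solved with constant probability in expected time $O(n^{\tau'+\theta})$.

*Proof.* For (a), replace every point by $\lceil n^\theta\rceil$ copies and draw one sample. For (b), add $\lceil n^\theta\rceil$ copies of the origin. Since $r\ge1$, they are near every query. With constant probability, $O(n^\theta)$ independent samples include the original near neighbor. ∎

Both $\tau$ and $\tau^*$ vanish exactly when $\theta\ge1-\alpha^2(1+u)$. By (a), a smaller threshold would beat the trade-off of [4]. By (b), so would any exponent below $(\sigma-\theta)_+$ for $u=0$ and $c<\sqrt2$.

For $c\ge3$ we can match (a) for every $\theta$, in a range of space bounds that includes that of [8].

**Theorem 3.** If $c\ge3$ and $u\ge1/(2c^2-1)$, the space and query bounds of Theorem 1 hold with $\tau^*$ in place of $\tau$, with polynomial construction time.

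*Proof.* For every $k$, consider the first $\lfloor2n/k+\Lambda\rfloor$ points $p$ of $S_k$. Under (6) these are all of $S_k$. Store the list $B(p,2)$ whenever it has at most $kn^u$ points. This adds space $\lesssim n^{1+u}$.

Run the estimation phase. Its calls have $s=1$ and $t\ge\theta-O(\delta)$ in the proof of Theorem 1, so their exponent is $\Phi(\sigma(1-t),\alpha^2(u+t))$. For small $\delta$ this is at most $\tau^*+\varepsilon/2$, by monotonicity and uniform continuity. The phase therefore meets the claimed bound.

If it stops at $k>1$, it has found a point $p\in B(q,1)\cap S_k$, and $k\ge b/(10\Lambda)$. The triangle inequality gives

$$B(q,1)\subseteq B(p,2)\subseteq B(q,c).$$

If the list of $p$ is stored, draw from it until a near neighbor appears. The result is uniform and takes at most $b(q,c)/b$ draws in expectation.

Otherwise $b(q,c)/b\gtrsim n^u$, and we run the trials as before. The assumption on $u$ reads $u\ge(1-\alpha)/(1+\alpha)$, which implies $\tau\le\Phi(\sigma,\alpha^2u)\le u$. So the trials cost $\lesssim b(q,c)/b$. ∎

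## 7 Conclusion

In nearly-linear space, the entire cost of fair near neighbor search can be divided by the size of the neighborhood, with no approximation factor chosen in advance. For every space bound, the search exponent vanishes at the earliest point compatible with the hashing-based trade-off. Outside the cases of Section 6, a gap remains between $\tau$ and $\tau^*$ for intermediate neighborhood sizes. It is also open whether the factor $n^\varepsilon$ can be made polylogarithmic.
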